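\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{thm-restate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\oip}{\textsc{oip}}
\newcommand{\MAJ}{\textsc{maj}}
\newcommand{\Find}{\textsc{Find}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal oracle identification from Grover search alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kothari determined the number of quantum queries needed, in the worst case, to identify an $N$-bit string from a known list of $M$ candidates. We give a short, elementary proof of his theorem for the whole range $N<M\le 2^N$. Our algorithm runs a variant of the halving algorithm, interrupts it at a random time, and corrects the wrong bits of its current guess. Its only quantum subroutine is Grover search, and it is analyzed by linearity of expectation and Markov's inequality. The earlier proofs rely on a lemma for ordering the input bits, on linear programming duality, and on the conversion of semidefinite programs or span programs into quantum algorithms. None of these is needed here.
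\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantum query algorithms recover a hidden string that is known to have a special form. Searching for a unique marked item~\cite{Gro96} and the Bernstein--Vazirani problem~\cite{BV97} are two familiar cases. The oracle identification problem asks how well this can be done for an arbitrary list of candidates.

An instance $\oip(\C)$ is specified by a known set $\C\subseteq\{0,1\}^N$. An algorithm may apply the unitary $|i,b\rangle\mapsto|i,b\oplus x_i\rangle$ for some unknown $x\in\C$, and it must output $x$ with probability at least $2/3$. We write $Q(\oip(\C))$ for the least worst-case number of queries that suffices, and $Q(\oip(M,N))$ for the maximum of this quantity over all $\C\subseteq\{0,1\}^N$ of size $M$. Logarithms are to base $2$.

Ambainis et al.~\cite{AIK+04,AIK+07} found the order of $Q(\oip(M,N))$ when $N\le M\le 2^{N^a}$ for a constant $a<1$. Their method was later extended to $M\le 2^{N/(\log N)^{2+\delta}}$ for a constant $\delta>0$~\cite{AIN+09}. Kothari~\cite{Kot14} then settled the entire range with the following theorem, which is the subject of this paper.

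\begin{restatable}[Kothari]{theorem}{qOIP}
\label{thm:main}
If $N<M\le 2^N$, then
$Q(\oip(M,N))=\Theta\left(\sqrt{\frac{N\log M}{\log(N/\log M)+1}}\right)$.
\end{restatable}

The hard part is the upper bound. Kothari's algorithm repeatedly finds the \emph{first} position at which $x$ differs from a guess, and its analysis has three parts. A lemma of Heged\H{u}s~\cite{Heg95} orders the positions so that a late disagreement eliminates many candidates. Linear programming duality bounds the total cost of the searches. Finally, since a search for the first disagreement may return a wrong answer, the searches are combined by a composition theorem for the filtered $\gamma_2$-norm, and the result is turned into an algorithm by the theorem of Lee et al.~\cite{LMR+11}. The simplest later proof that we know of is Taghavi's~\cite{Tag21}. It replaces the third part by a span program on a weighted decision tree and keeps the first two.

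Our proof removes all three parts. Write the bound as $\sqrt{Nk}$. The starting point is that it is enough to find a string within Hamming distance $k$ of $x$, because Grover search can then correct the remaining bits with $O(\sqrt{Nk})$ queries. To find such a string, we run a halving algorithm that asks for \emph{any} disagreement between $x$ and its guess, and that can receive only $O(k)$ of them. While the guess has more than $k$ wrong bits, a disagreement costs $O(\sqrt{N/k})$ expected queries. So the searches spend only $O(\sqrt{Nk})$ expected queries on bad guesses, however long the algorithm runs. If we stop it at a random time, its guess is therefore likely to be good. A disagreement can be checked with one query, so no errors accumulate along the way.

The individual ideas have earlier sources. The closest is the work of Ambainis et al.~\cite{AIK+04,AIK+07,AIN+09}. They query balanced positions classically and search otherwise, and in \cite{AIK+07,AIN+09} they also exploit the low cost of a search when the guess has more than about $k$ wrong bits. Those two algorithms discard candidates when a search fails and then iterate. This calls for error reduction, whose cost restricts the range of $M$. In classical learning theory, Bshouty et al.~\cite{BGHM93} spend membership queries to save counterexamples, and random stopping is a standard way to convert an online learner into a batch learner (see~\cite{HW95}). Salmon, Strelchuk and Gur~\cite{SSG23} simulate equivalence queries by Grover search for quantum PAC learning, and observe that most attempts are then made on accurate hypotheses. Analyzing an endless sequence of searches and then imposing a time limit is the method of D\"urr and H{\o}yer~\cite{DH96}. Our contribution is to combine random stopping with a final correction step, so that nothing is ever inferred from a failed search, and to show that this proves Theorem~\ref{thm:main} for every $M$.

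We describe the algorithm in Section~\ref{sec:alg} and analyze it in Section~\ref{sec:analysis}. Appendix~\ref{app:lb} gives the known lower bound argument in a short form. The only results used without proof are Grover search with an unknown number of solutions (Proposition~\ref{prop:find}) and, for the lower bound, the basic adversary method (Proposition~\ref{prop:adv}).

\section{Oracle identification algorithm}
\label{sec:alg}

Fix integers $1\le N<M\le 2^N$, a set $\C\subseteq\{0,1\}^N$ of size $M$, and the hidden string $x\in\C$. Let $d=\log(N/\log M)+1$ and $k=(\log M)/d$. These real numbers satisfy
\begin{equation}
\label{eq:param}
M=2^{kd}\qquad\text{and}\qquad N=kd\,2^{d-1},
\end{equation}
and Theorem~\ref{thm:main} asserts that $Q(\oip(M,N))=\Theta(\sqrt{Nk})$. Since $1\le d\le\log N+1\le 2\log M$, we have $1/2\le k\le N$.

We write $\dist$ for Hamming distance. For a nonempty set $S\subseteq\{0,1\}^N$, the string $\MAJ(S)$ is the bitwise majority of $S$, with ties resolved in favor of $1$.

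\subsection{Basic halving algorithm}

We use Grover search in the following standard form.

\begin{proposition}[{\cite[Section 4]{BBHT98}}]
\label{prop:find}
There are an absolute constant $c$ and a quantum procedure $\Find(s)$, taking a known string $s\in\{0,1\}^N$, with the following behavior. If $\dist(x,s)=t\ge1$, it returns a position $i$ with $x_i\ne s_i$ after at most $c\sqrt{N/t}$ queries in expectation, without being told $t$. If $x=s$, it makes queries forever.
\end{proposition}

This is the algorithm of \cite[Theorem 3]{BBHT98}, applied to $x\oplus s$ with no time limit. (That theorem assumes $t\le 3N/4$. Alternating its queries with checks of uniformly random positions covers larger $t$.) The procedure checks a position by a classical query before returning it, so its answer is never wrong.

The halving algorithm~\cite{Lit88} maintains the set $S$ of candidates consistent with what it has seen, and guesses $s=\MAJ(S)$. Each disagreement between $x$ and $s$ eliminates at least half of $S$. With $\Find$ supplying the disagreements, this takes up to $\log M$ searches of cost $O(\sqrt N)$ each. We will first lower the number of searches to $O(k)$, and then show that only searches of cost $O(\sqrt{N/k})$ have to be paid for.

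\subsection{Halving algorithm with a threshold}

Let $\eps=2^{-d/4}$. Call a position $i$ \emph{balanced} for $S$ if at least $\eps|S|$ strings of $S$ have a $0$ there and at least $\eps|S|$ have a $1$ there. We search only when there is no balanced position to query.

\begin{algorithm}[H]
\caption{Halving algorithm with a threshold}
\label{alg:halving}
\begin{algorithmic}[1]
\State $S\gets\C$
\Loop
  \State $s\gets\MAJ(S)$
  \If{some position $i$ is balanced for $S$}
    \State Query $x_i$. \label{line:direct}
  \Else
    \State $i\gets\Find(s)$ \Comment{this reveals $x_i=1-s_i$}
  \EndIf
  \State $S\gets\{y\in S: y_i=x_i\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:halving} has no stopping rule, and it makes infinitely many queries. Only a few iterations of its loop can finish, however.

\begin{lemma}
\label{lem:count}
In every run of Algorithm~\ref{alg:halving}, at most $4k$ calls to $\Find$ return, and line~\ref{line:direct} is executed at most $2\sqrt{Nk}$ times.
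\end{lemma}

\begin{proof}
The set $S$ starts with $2^{kd}$ elements and always contains $x$.

When $\Find$ is called, no position is balanced, so at each position fewer than $\eps|S|$ strings of $S$ differ from $s$. If the call returns, $|S|$ is thus multiplied by less than $\eps=2^{-d/4}$. This can happen at most $4k$ times.

After a query in line~\ref{line:direct}, $|S|$ is multiplied by at most $1-\eps\le 2^{-\eps}$, whatever the answer. This can happen at most $kd/\eps$ times. By the inequality $d/2\le 2^{d/2}$ and \eqref{eq:param},
\[
(kd/\eps)^2=k^2d^2\,2^{d/2}\le k^2d\,2^{d+1}=4Nk. \qedhere
\]
\end{proof}

\subsection{Final algorithm}

The distance between $s$ and $x$ may go up as well as down during Algorithm~\ref{alg:halving}. We make no attempt to detect when it is small. We take the guess held at a random time and correct it. Let
\[
T=\big\lceil 6(4c+2)\sqrt{Nk}\,\big\rceil .
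\]

\begin{algorithm}[H]
\caption{Final algorithm}
\label{alg:final}
\begin{algorithmic}[1]
\State Choose $\tau\in\{1,\dots,T\}$ uniformly at random. Run Algorithm~\ref{alg:halving}, stop it just before its $\tau$th query, and keep its current guess $s$. \label{line:stop}
\State Repeatedly set $i\gets\Find(s)$ and flip the bit $s_i$. When this step is about to make its $(T+1)$st query, stop and output $s$. \label{line:correct}
\end{algorithmic}
\end{algorithm}

Both steps count every query, including those made inside $\Find$, and abandon any search that is in progress when they stop. Hence Algorithm~\ref{alg:final} always makes at most $2T=O(\sqrt{Nk})$ queries. As usual, its random choices and intermediate measurements can be deferred without extra queries.

\section{Algorithm analysis}
\label{sec:analysis}

It remains to show that each of the two steps fails with probability at most $1/6$.

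\begin{lemma}
\label{lem:stop}
The string $s$ produced by step~\ref{line:stop} of Algorithm~\ref{alg:final} satisfies $\Pr[\dist(x,s)>k]\le 1/6$.
\end{lemma}

\begin{proof}
Consider an uninterrupted run of Algorithm~\ref{alg:halving}. Say that a query, or a call to $\Find$, is \emph{far} if it is made while $\dist(x,s)>k$. Let $F$ be the total number of far queries.

Conditioned on everything that precedes it, a far call makes at most $c\sqrt{N/k}$ queries in expectation. In particular it returns with probability $1$, so by Lemma~\ref{lem:count} there are almost surely at most $4k$ far calls. For each $j\le 4k$, the expected cost of the $j$th far call, taken to be $0$ if there is no such call, is at most $c\sqrt{N/k}$. Adding the queries made in line~\ref{line:direct} gives
\[
\mathbb{E}[F]\le 4k\cdot c\sqrt{N/k}+2\sqrt{Nk}=(4c+2)\sqrt{Nk}\le T/6 .
\]
The guess $s$ is classical data, and the interrupted and uninterrupted runs coincide before query $\tau$. Therefore the guess kept in step~\ref{line:stop} satisfies
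\[
\Pr[\dist(x,s)>k]=\frac1T\sum_{j=1}^{T}\Pr[\text{the $j$th query is far}]\le\frac{\mathbb{E}[F]}{T}\le\frac16 . \qedhere
\]
\end{proof}

The second step is the usual procedure for finding all marked items.

\begin{lemma}
\label{lem:correct}
If step~\ref{line:correct} of Algorithm~\ref{alg:final} starts from a string $s$ with $\dist(x,s)\le k$, then it outputs $x$ with probability at least $5/6$.
\end{lemma}

\begin{proof}
Each flip lowers $\dist(x,s)$ by one, and once $s=x$ there are no more flips. Without the query limit, the expected number of queries made before $s=x$ would be at most
\[
\sum_{t=1}^{\lfloor k\rfloor}c\sqrt{N/t}\le 2c\sqrt{Nk}\le T/6 .
\]
By Markov's inequality, more than $T$ queries are needed with probability at most $1/6$.
\end{proof}

By Lemmas~\ref{lem:stop} and~\ref{lem:correct}, Algorithm~\ref{alg:final} identifies every $x\in\C$ with probability at least $2/3$. Thus $Q(\oip(M,N))\le 2T=O(\sqrt{Nk})$. Appendix~\ref{app:lb} supplies the matching lower bound, which completes the proof of the theorem.

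\qOIP*

\section{Discussion and open questions}
\label{sec:open}

Kothari~\cite[Section 5]{Kot14} considers replacing his composition theorem by linearity of expectation and Markov's inequality. He explains that this fails for his algorithm, because one cannot cheaply certify that a disagreement is the first. Algorithm~\ref{alg:final} avoids the obstacle by asking only for disagreements. The one claim that would be costly to certify, that the guess is close to $x$, is relied on just once.

We have reproved Theorem~\ref{thm:main} only. The composition theorem of~\cite{Kot14} is of independent interest, and that paper also applies it to Boolean matrix multiplication and to a bound on $Q(\oip(\C))$ in terms of the combinatorial parameter $\hat\gamma^{\C}$. We do not know whether random stopping gives equally short proofs of these two results.

The quantum part of Algorithm~\ref{alg:final} consists of Grover iterations on $x\oplus s$ for explicit strings $s$. Its classical part must count the candidates consistent with a partial assignment, which in general means scanning $\C$. One may ask for which natural sets $\C$ this can be done quickly enough to make the whole algorithm fast.

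\appendix

\section{Oracle identification lower bound}
\label{app:lb}

We show that $Q(\oip(M,N))=\Omega(\sqrt{Nk})$, with $k$ and $d$ as in \eqref{eq:param}. As in \cite{AIK+04,AIN+09,Kot14}, the hard inputs are two adjacent layers of the cube. The size estimate is essentially that of \cite[Lemma 1]{AIN+09}. We need the following special case of the adversary method, in which two inputs are related when they differ in one bit.

\begin{proposition}[{\cite[Theorem 2]{Amb02}}]
\label{prop:adv}
Let $X,Y\subseteq\{0,1\}^N$ be disjoint and nonempty. Suppose that every string of $X$ is at distance $1$ from at least $a$ strings of $Y$, and every string of $Y$ is at distance $1$ from at least $b$ strings of $X$. Then distinguishing $X$ from $Y$ with bounded error requires $\Omega(\sqrt{ab})$ quantum queries.
\end{proposition}

Let $r=k/4\le N/4$ and $\ell=\max\{1,\lfloor r\rfloor\}$, and let $B$ be the set of $N$-bit strings of Hamming weight at most $\ell$. We claim that $|B|\le M$. If $\ell=1$, then $|B|=N+1\le M$. Otherwise $\ell\le r$, so
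\[
(r/N)^r\,|B|\le\sum_{j=0}^{\ell}\binom Nj(r/N)^j\le(1+r/N)^N\le e^r .
\]
By \eqref{eq:param} and the inequality $2ed\le 8d\le 8^d$, valid for $d\ge1$, this gives
\[
|B|\le(eN/r)^r=\big(2ed\,2^d\big)^{k/4}\le\big(16^{d}\big)^{k/4}=M .
\]

Now take any $\C\supseteq B$ of size $M$. An algorithm for $\oip(\C)$ distinguishes the strings of weight $\ell-1$ from those of weight $\ell$. Proposition~\ref{prop:adv} applies to these two sets with $a=N-\ell+1\ge 3N/4$ and $b=\ell\ge k/8$. Hence $Q(\oip(\C))=\Omega(\sqrt{Nk})$. \qed

\end{document}
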